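# VARIATIONAL INEQUALITIES FOR WEAKLY QUASI-MONOTONE MULTIFUNCTIONS WITH WEAK* COMPACT VALUES IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

2020 Mathematics Subject Classification: Primary 47J20, 49J40; Secondary 47H04, 47H05, 47H10.

## 1. Introduction

Let $X$ be a convex subset of a real Banach space $E$ and $T:X\to2^{E^*}$ a multifunction. The variational inequality (VI) asks for $\hat x\in X$ and $\hat w\in T(\hat x)$ with $\langle\hat w,\hat x-y\rangle\le0$ for all $y\in X$. In the generalized quasi-variational inequality (GQVI), $\hat x$ and $y$ are confined to a set $S(\hat x)$. When $X$ is only weakly compact, existence theorems usually rest on some kind of monotonicity. For monotone, pseudo-monotone and quasi-monotone $T$, whose definitions compare *all* elements of $T(x)$ and $T(y)$, weak* compact convex values suffice; see Shih and Tan [19], Yao [20], and Aussel and Hadjisavvas [1].

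Bae, Kim and Tan [2] studied semi-monotone multifunctions, for which an element of $T(x)$ needs only *one* partner in $T(y)$. Kum [10, Theorem 4] added a monotone term to their theorem. The corresponding weak forms of pseudo-monotonicity and quasi-monotonicity were treated by Konnov and Yao [9] and by Daniilidis and Hadjisavvas [4]. On weakly compact sets, the theorems known to us for these classes assume that the values of $T$ are *norm compact*. This makes their support functions weakly continuous on bounded sets [10, Lemma 1], so that the KKM method applies. It also excludes most multivalued superposition operators on $L^p$. Rieger and Weth [18] allow noncompact values for strongly semi-monotone operators in Hilbert space, but require upper hemicontinuity along weakly convergent sequences.

We show that norm compactness is unnecessary even in the largest of these classes. Let $T$ be upper hemicontinuous for the norm of $E$, with weak* compact convex values. We prove the following.

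1. If $T$ is weakly quasi-monotone, the VI is solvable on every weakly compact convex set, and on closed convex sets under a coercivity condition (Theorem 2).
2. If such a $T$ is defined, and has no zero, on an open convex set containing a weakly compact convex $X$, the GQVI on $X$ is solvable. Here $S$ has closed convex values, is lower semicontinuous from the weak to the norm topology, and has a weakly closed set of fixed points (Theorem 3).
3. For semi-monotone $T$, the open set and the absence of zeros are not needed in 2, and a term of Ky Fan type may be added (Theorem 4).

Unlike [10], we work only in Banach spaces and assume more than continuity along lines. Our theorems therefore do not contain those of [10].

The solution set need not be weakly closed (Section 4), so we do not pass to weak limits of approximate solutions. Assuming that there is no solution, we construct a map which contradicts Schauder's theorem. It is built on pieces of small diameter, a device which goes back to Namioka and Asplund [17]. If the construction did not terminate, the obstructing pieces would shrink to a point, and we show that the construction can be completed near that point.

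## 2. Preliminaries

Throughout, $E$ is a real Banach space. Topological terms refer to the norm unless the weak topology is named. We write $2^Y$ for the nonempty subsets of $Y$, $cc(X)$ for the nonempty closed convex subsets of $X$, and $co$ for the convex hull. For $\Delta\subset E$ and $c>0$, put $\Delta^c=\{y\in E\mid \operatorname{dist}(y,\Delta)\le c\}$.

A map is *completely continuous* if it is continuous from the weak to the norm topology. A completely continuous self-map of a nonempty weakly compact convex set has compact range, and has a fixed point by Schauder's theorem.

Let $\Omega\subset E$ be convex and $T:\Omega\to2^{E^*}$. Put
$$\sigma(y,u)=\sup_{w\in T(y)}\langle w,u\rangle .$$
Then $T$ is *semi-monotone* if $\sigma(x,y-x)\le\sigma(y,y-x)$ for all $x,y\in\Omega$. It is *weakly quasi-monotone* if
$$\sigma(x,y-x)>0\quad\text{implies}\quad\sigma(y,y-x)\ge0. \tag{2.1}$$
Semi-monotone and quasi-monotone multifunctions satisfy (2.1). The property is preserved by positive scalar factors depending on the point, and by unions and convex hulls of multifunctions, but not by sums.

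We call $T$ *regular* if its values are weak* compact and convex and it is *upper hemicontinuous*, that is, $\sigma(\cdot,u)$ is upper semicontinuous for each $u\in E$. In that case $T$ is bounded along convergent sequences by the uniform boundedness principle, so $\sigma$ is jointly upper semicontinuous. Hence the convex cones
$$C(y)=\{v\in E\mid \langle w,v\rangle>0\text{ for all }w\in T(y)\}=\{v\mid\sigma(y,-v)<0\}$$
have an open graph in $\Omega\times E$. We shall often use the rule
$$\sigma(y,u)\ge0\ \text{ and }\ v\in C(y)\quad\text{imply}\quad\sigma(y,u+v)>0. \tag{2.2}$$

A vector $v$ is *$c$-positive on* $\Delta$ if $v+e\in C(y)$ whenever $\|e\|\le c$ and $y\in\Omega\cap\Delta^c$. Each $v\in C(y)$ is $c$-positive on $\{y\}$ for some $c>0$. Moreover,

(2.3) if $v$ is $c$-positive on $\Delta$, $\|e\|\le c/2$ and $0<t\le1$, then $t(v+e)$ is $(tc/2)$-positive on $\Delta^{c/2}$.

We use three known theorems.

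* *The minimax theorem* of Kneser [8] and Fan [5]. Let $W$ be compact convex and $Y$ convex. Let $g:W\times Y\to\mathbb R$ be concave and upper semicontinuous in $w$, and convex in $y$. Then $\max_w\inf_y g=\inf_y\max_w g$.
* *Michael's theorem* [14]. A lower semicontinuous multifunction from a compact Hausdorff space to $cc(E)$ has a continuous selection through any point of its graph.
* *Fragmentability* (see Namioka [15], [16]). Every nonempty subset of a weakly compact set has nonempty relatively weakly open subsets of arbitrarily small diameter.

By the first, if $Y$ is convex and $x-y\notin C(x)$ for all $y\in Y$, then some $w\in T(x)$ satisfies $\langle w,x-y\rangle\le0$ for all $y\in Y$. The third is used in the following form.

LEMMA 1. *Let $A$ be weakly compact, $F\subset A$ weakly closed and $\delta>0$. Let $\mathcal O$ be a family of relatively weakly open subsets of $A$. Call a weakly closed set* covered *if it lies in a member of $\mathcal O$. Suppose that $B\cup G$ is covered whenever $B$ is covered and $G\subset F$ is weakly closed with $\operatorname{diam}G<\delta$. Then $B\cup F$ is covered whenever $B$ is.*

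*Proof.* Start with $F_0=F$. Obtain $F_{\alpha+1}$ by removing from $F_\alpha$ a nonempty relatively weakly open set of diameter less than $\delta$, and take intersections at limit ordinals. This eventually gives the empty set.

Let $\alpha$ be the least ordinal such that $B\cup F_\alpha\subset O$ for some $O\in\mathcal O$. By compactness, $\alpha$ is not a limit ordinal. Suppose $\alpha=\beta+1$, and choose a weakly closed neighborhood $B'\subset O$ of $B\cup F_\alpha$ in $A$. Removing the weak interior of $B'$ from $F_\beta$ leaves a weakly closed set $G$ of diameter less than $\delta$. Thus $B'\cup G\supset B\cup F_\beta$ is covered, a contradiction. Hence $\alpha=0$. ∎

## 3. A map without fixed points

In this section $T:\Omega\to2^{E^*}$ is regular and weakly quasi-monotone, and $X\subset\Omega$ is nonempty, weakly compact and convex. We are also given a linear subspace $Z$ of $E$ such that
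$$Z\cap C(y)\ne\emptyset\quad\text{for all }y\in\Omega .$$

A set $\Delta\subset\Omega$ is *internal* if for each $v\in Z$ there is an $\varepsilon>0$ with $\Delta+\varepsilon v\subset\Omega$. A point is internal if its singleton is. The convex hull of finitely many internal sets is internal. So is any convex combination of points of $\Omega$ in which an internal point has positive weight.

A nonempty family $\mathcal S$ of completely continuous maps $X\to X$ is *admissible* if its members have internal ranges and $\sum\beta_if_i\in\mathcal S$ for all $f_i\in\mathcal S$ and all finite weakly continuous partitions of unity $(\beta_i)$ on $X$.

THEOREM 1. *In this setting, let $\mathcal S$ be admissible and $A\subset X$ weakly closed. Suppose that for every $x\in A$,*

(3.1) *$x$ lies in the closure of $\{s(x)\mid s\in\mathcal S\}$;*

(3.2) *$x-p(x)\in C(x)$ for some $p\in\mathcal S$.*

*Then some $f\in\mathcal S$ has no fixed point in $A$.*

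The proof requires three lemmas. After rescaling the norm we assume $\operatorname{diam}X\le1$. For $y,q\in E$, set
$$P(q)=\{b\in\Omega\mid\sigma(b,q-b)>0\},\qquad D(y,q)=\operatorname{dist}(y,P(q)).$$
Each $\sigma(b,\cdot)$ is weakly lower semicontinuous. Hence $D$ is jointly upper semicontinuous for the norm topology in $y$ and the weak topology in $q$. The next lemma is the only place where (2.1) is used.

LEMMA 2. *If $q$ is internal, then $D((1-t)y+tq,q)\le(1-t)D(y,q)$ for all $y\in E$ and $t\in[0,1]$.*

*Proof.* For $v\in Z\cap C(q)$ and small $\varepsilon>0$ we have $q-\varepsilon v\in P(q)$. Thus $D(q,q)=0$.

It remains to show that $z=(1-t)b+tq$ lies in the closure of $P(q)$ when $b\in P(q)$ and $0<t<1$. Take $v\in Z\cap C(z)$, and put $q_\varepsilon=q-\varepsilon v$ and $z_\varepsilon=(1-t)b+tq_\varepsilon$. For small $\varepsilon>0$ these points lie in $\Omega$, and we have $\sigma(b,q_\varepsilon-b)>0$ and $v\in C(z_\varepsilon)$. By (2.1), $\sigma(z_\varepsilon,q_\varepsilon-z_\varepsilon)\ge0$. By (2.2), $z_\varepsilon\in P(q)$. Now let $\varepsilon\to0$. ∎

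Give $X\times X$ the weak topology in the first factor and the norm topology in the second. Let $N$ be the set of $(x,y)\in X\times X$ for which there exist $b\in\Omega$ and $0<r<1/2$ such that

(3.3) $\sigma(b,(1-r)y+rx-b)>0$;

(3.4) for some $c>0$, the vector $b-y$ is $c$-positive on
$$\Delta(b,y,r):=co\big(\{b\}\cup((1-r)y+rX)\big).$$

The same $b$ and $r$ serve for all nearby pairs, so $N$ is open. It contains no pair $(x,x)$, because (3.4) would give $b-x\in C(b)$, contrary to (3.3). We say that $f\in\mathcal S$ is *good on* $B$ if $(x,f(x))\in N$ for all $x\in B$. We shall find an $f$ which is good on $A$.

LEMMA 3. *Let $f,p\in\mathcal S$. Let $B_0\subset F$ be weakly closed subsets of $X$, with $F\neq\emptyset$ and $f$ good on $B_0$. Suppose that there are $0<a<1/2$ and a finite subset $V$ of the unit ball of $Z$ such that*

(3.5) *for each $y\in co(f(X)\cup F)$, some $v\in V$ is $a$-positive on $\{y\}$;*

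(3.6) *for each $x\in F$, the vector $x-p(x)$ is $a$-positive on $co\,F$.*

*Let $\gamma>0$ be sufficiently small, and write $\tilde x=(1-\gamma)x+\gamma p(x)$. Then there are $0<\delta<\gamma$ and an open subset $N_0$ of $F\times X$, contained in $N$, with the following properties:*

(a) *$(x,f(x))\in N_0$ for all $x\in B_0$;*

(b) *if $x\in F$, $z\in X$ and $\|z-\tilde x\|<\delta$, then $(x,z)\in N_0$, and $(x,(1-t)y+tz)\in N_0$ whenever $(x,y)\in N_0$ and $t\in[0,1]$.*

*Proof.* The idea is to move $y$ toward $\tilde x$ while keeping points of the sets $P(q)$ close to a compact family of neighboring lines. There are four steps.

**Step 1. Choice of constants.** The graph of $f$ over $B_0$ is a compact subset of $N$. Hence there are $0<c<1$ and $R>0$ with the following property. For each $x_0\in B_0$, writing $y_0=f(x_0)$, we can fix $b\in\Omega$ and $0<r<\frac12-c$ such that $k:=b-y_0$ has norm at most $R$ and
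$$\sigma(b,(1-r)y_0+rx_0-b+e)>0\quad\text{for }\|e\|\le c, \tag{3.7}$$
$$k\text{ is }c\text{-positive on }\Delta:=\Delta(b,y_0,r). \tag{3.8}$$

Put $m=a/4$. Since $f(X)$ is internal, we can choose $0<\varepsilon\le c/20$ so that the compact set
$$H=\{tv\mid v\in V,\ |t|\le2\varepsilon\}$$
satisfies $f(X)+(2/m)H\subset\Omega$. Let
$$0<\gamma\le\min\{c^2/8,\ \varepsilon ma/2\}.$$
Choose $0<\kappa\le\gamma a^2/40$ with $p(X)+(2\kappa/\gamma)V\subset\Omega$. Finally, set
$$\eta=\frac{\kappa a}4,\qquad\theta_1=\frac{\eta}{2(R+1)},\qquad\delta=\frac{c^2\theta_1}8 .$$
Then $2\delta<\eta<\kappa<\gamma<\varepsilon$ and $3\gamma\le a/4$. Also $\|x-\tilde x\|\le\gamma$ for all $x\in F$.

**Step 2. Definition of $N_0$.** Let $\tilde F=co\{\tilde x\mid x\in F\}$. A *position* is a pair $(y,\lambda)$ with
$$0\le\lambda\le1,\qquad y\in\lambda y_0+(1-\lambda)\tilde F .$$
When $\lambda>0$, the position includes the choice of a point $x_0\in B_0$, and thus of the data $y_0,b,r,k,\Delta$. We then put $\lambda_1=1-r+\theta_1r$. When $\lambda=0$, no $x_0$ is needed.

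For $x\in F$, put
$$q_0=\tilde x,\qquad q_\mu=\tilde x+\frac\mu\lambda(y-\tilde x)\quad(0<\mu\le\lambda).$$
The position is *safe for* $x$ if
$$D\big(y+\ell(\lambda),\,q_\mu+\ell(\mu)\big)<\tau \tag{3.9}$$
for all the following numbers $\mu,\tau$ and affine maps $\ell:\mathbb R\to E$.

(I) If $\lambda>\lambda_1$: $\ \mu=1-r$, $\tau=\delta$, $\ell(1)=k$ and $\ell(1-r)=h$, where $h\in H$.

(II) If $m\le\lambda\le\lambda_1$: $\ \mu=m$, $\tau=\eta$ and $\ell(s)=(\kappa+\varepsilon(s-\nu))v$, where $v\in V$ and $\nu\in[0,1]$.

(III) If $\lambda\le\lambda_1$, and in particular if $\lambda=0$: $\ \mu=0$, $\tau=\eta$ and $\ell\equiv\kappa v$, where $v\in V$.

In (II) and (III), $\ell$ maps $[0,1]$ into $H$. In every case $q_\mu+\ell(\mu)$ is internal. Indeed, in (I) and (II) this point lies in $\mu(y_0+h/\mu)+(1-\mu)X$ for some $h\in H$, and $y_0+h/\mu$ is the midpoint of the internal point $y_0$ and a point of $\Omega$. In (III) it equals $(1-\gamma)x+\gamma(p(x)+\kappa v/\gamma)$, and the same argument applies.

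The parameters $h,v,\nu$ range over compact sets, and $q_\mu$ depends weakly continuously on $x$. By the upper semicontinuity of $D$, the set of $x\in F$ for which a given position is safe is weakly open in $F$. Therefore
$$N_0=\{(x,y')\in F\times X\mid \|y'-y\|<\delta\text{ for some position }(y,\lambda)\text{ safe for }x\}$$
is open in $F\times X$.

Since $\gamma+2\varepsilon\le c$, (3.7) shows that $(y_0,1)$ is safe for $x_0$, the left side of (3.9) being zero. This proves (a). By Lemma 2, $(\tilde x,0)$ is safe for $x$, which proves the first part of (b).

**Step 3.** *If $(y,\lambda)$ is safe for $x$, then so is $((1-t)y+t\tilde x,(1-t)\lambda)$ for $t\in[0,1]$.* The second part of (b) follows from this by the triangle inequality.

As long as $(1-t)\lambda\ge\mu$, this motion leaves $q_\mu$ fixed and moves $y+\ell(\lambda)$ along the segment toward $q_\mu+\ell(\mu)$. By Lemma 2 it preserves (3.9). Thus we need only show that at $\lambda=\lambda_1$ the inequalities of type (I) imply those of types (II) and (III).

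Let $(\mu,\ell)$ be of type (II) or (III), and use (I) with $h=\ell(\lambda_1)$. We obtain a point
$$b'=y+\theta_1k+(1-\theta_1)h+e\in\Omega,\qquad\|e\|<\delta,$$
with $\sigma(b',q_{1-r}+h-b')>0$. Since $q_{1-r}-y=(\theta_1r/\lambda_1)(\tilde x-y)$, this says that
$$\sigma\Big(b',\ \frac r{\lambda_1}(\tilde x-y)-\Big(k-h+\frac e{\theta_1}\Big)\Big)>0 .$$
We have $\|b'-y-h\|<\eta$, and hence $\|b'-y\|\le3\varepsilon$. As $y\in\Delta$, it follows that $b'\in\Delta^c$. Also $\|h-e/\theta_1\|\le c/2$ and $r/\lambda_1<1$. By (3.8) and (2.2),
$$\sigma(b',\tilde x-y+e')>0\quad\text{for }\|e'\|\le c/2 .$$
Now
$$q_\mu+\ell(\mu)-b'=(1-\mu/\lambda_1)(\tilde x-y)+(\ell(\mu)+y-b').$$
Here $1-\mu/\lambda_1\ge1/2$, and the last term has norm at most $5\varepsilon\le c/4$. Hence $b'\in P(q_\mu+\ell(\mu))$. Together with $\|b'-y-\ell(\lambda_1)\|<\eta$, this gives (3.9).

**Step 4.** *$N_0\subset N$.* Let $(y,\lambda)$ be safe for $x$, and let $y'\in X$ satisfy $\|y'-y\|<\delta$.

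Suppose first that $\lambda>\lambda_1$. Write $\lambda=1-r+\theta r$ with $\theta_1<\theta\le1$, and put $\rho=\theta r/\lambda=1-(1-r)/\lambda\le r$. Condition (I) with $h=0$ gives $b'=y+\theta k+e\in\Omega$, with $\|e\|<\delta$, such that
$$\sigma(b',u)>0,\qquad u:=\rho(\tilde x-y)+y-b' .$$
From $y\in\lambda y_0+(1-\lambda)X$ we get
$$y+\theta k\in\theta b+(1-\theta)\big((1-r)y_0+rX\big)\subset\Delta,\qquad(1-\rho)y+\rho X\subset(1-r)y_0+rX\subset\Delta .$$
Put $r'=(1+c/2)\rho$. Then $r'\le\rho+c/4<1/2$ and $\Delta(b',y',r')\subset\Delta^{c/2}$. Moreover, $b'-y'=\theta(k+e'')$ with $\|e''\|\le2\delta/\theta_1\le c/2$. By (2.3), the triple $b',y',r'$ satisfies (3.4). Next,
$$\begin{aligned}(1-r')y'+r'x-b'&=\Big(1+\frac c2\Big)u+\frac c2(b'-y)+r'(x-\tilde x)+(1-r')(y'-y)\\&=\Big(1+\frac c2\Big)u+\frac{c\theta}2(k+e').\end{aligned}$$
Since $r'\le3\theta/2$,
$$\|e'\|\le\frac\delta{\theta_1}+\frac{3\gamma}c+\frac{2\delta}{c\theta_1}\le c .$$
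Thus (3.8) and (2.2) give (3.3), and $(x,y')\in N$.

Suppose now that $\lambda\le\lambda_1$. Choose $y^*\in\lambda y_0+(1-\lambda)co\,F$ with $\|y-y^*\|\le\gamma$. By (3.5), some $v\in V$ is $a$-positive on $\{y^*\}$. We claim that there is $b'=y+\kappa v+e\in\Omega$, with $\|e\|<\eta$, such that
$$\sigma(b',x-y+e')>0\quad\text{for }\|e'\|\le\gamma a/2. \tag{3.10}$$
Any point of this form satisfies $\|b'-y^*\|\le3\gamma$.

If $\lambda\ge2m$, use (II) with $\nu=\lambda$. It gives such a point $b'$ with
$$\sigma\big(b',(1-m/\lambda)(\tilde x-y-\varepsilon\lambda v)-e\big)>0 .$$
Hence $\sigma(b',\tilde x-y-\varepsilon\lambda v-e_1)>0$, where $\|e_1\|\le2\eta$. Since
$$\|x-\tilde x+e_1+e'\|\le4\gamma\le\varepsilon\lambda a,$$
the vector $\varepsilon\lambda v+x-\tilde x+e_1+e'$ belongs to $C(b')$. Adding it gives (3.10).

If $\lambda<2m$, use (III). It gives $b'$ with $\sigma(b',\tilde x-y-e)>0$. Here $\operatorname{dist}(b',co\,F)\le2m+3\gamma\le a$ and $\|e+e'\|\le\gamma a$. By (3.6),
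$$x-\tilde x+e+e'=\gamma(x-p(x))+e+e'\in C(b').$$
Adding this vector again gives (3.10).

Finally, $(1-m)y'+mx-b'=m(x-y+e')$, where
$$\|e'\|\le\delta+\frac{\kappa+2\eta}m\le\frac{6\kappa}a\le\frac{\gamma a}2 .$$
So the triple $b',y',m$ satisfies (3.3). Also $b'-y'=\kappa(v+e'')$ with $\|e''\|\le2\eta/\kappa=a/2$, and $\Delta(b',y',m)$ lies within $m+3\gamma\le a/2$ of $y^*$. By (2.3), the triple satisfies (3.4). Hence $(x,y')\in N$. ∎

LEMMA 4. *Assume (3.1). Let $B,F\subset A$ be weakly closed, with $F\ne\emptyset$, and let $f\in\mathcal S$ be good on $B$. Suppose that (3.5) and (3.6) hold for some $p,a,V$. Then for every $\varepsilon>0$ there is a $g\in\mathcal S$ such that*
$$g\text{ is good on }B\cup F\quad\text{and}\quad g(X)\subset co(f(X)\cup F^\varepsilon). \tag{3.11}$$

*Proof.* Apply Lemma 3 with $B_0=B\cap F$ and $\gamma<\varepsilon/2$. Let $\mathcal G$ consist of the $g\in\mathcal S$ which agree with $f$ on $B$ and satisfy the inclusion in (3.11). It contains $f$. For $g\in\mathcal G$, the set
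$$O(g)=\{x\in F\mid(x,g(x))\in N_0\}$$
is weakly open in $F$ and contains $B_0$. It suffices to find $g\in\mathcal G$ with $O(g)=F$. We verify the hypothesis of Lemma 1 for these subsets of $F$.

Let $g\in\mathcal G$. Let $B'\subset O(g)$ and $G\subset F$ be weakly closed, with $\operatorname{diam}G<\delta/2$, and fix $z\in G$. By (3.1), compactness and a partition of unity, there is an $s\in\mathcal S$ such that the weakly open set
$$U=\{x\in X\mid\|s(x)-z\|<\delta/2\}$$
contains $G$. The map $s'=(1-\gamma)s+\gamma p\in\mathcal S$ satisfies $s'(U)\subset F^\varepsilon$, and $\|s'(x)-\tilde x\|<\delta$ for $x\in G$.

The weakly closed sets $G\setminus O(g)$ and $B\cup B'\cup(X\setminus U)$ are disjoint. Choose a weakly continuous $\beta:X\to[0,1]$ equal to $1$ on the first and $0$ on the second. Then $g'=(1-\beta)g+\beta s'$ belongs to $\mathcal G$, and Lemma 3(b) gives $B'\cup G\subset O(g')$. Lemma 1 completes the proof. ∎

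*Proof of Theorem 1.* Suppose that no member of $\mathcal S$ is good on $A$. Put $\varepsilon_n=2^{-n}$.

**Step 1.** We construct $f_n\in\mathcal S$ and weakly closed sets $B_n,F_n\subset A$ such that, with $Y_n=co(f_n(X)\cup F_n^{\varepsilon_n})$,

(i) $f_n$ is good on $B_n$, and $\operatorname{diam}F_n\le\varepsilon_n$;

(ii) no $g\in\mathcal S$ with $g(X)\subset Y_n$ is good on $B_n\cup F_n$;

(iii) $F_{n+1}\subset F_n$ and $Y_{n+1}\subset Y_n$.

Take any $f_0\in\mathcal S$, with $B_0=\emptyset$ and $F_0=A$. Given the $n$-th stage, consider the relatively weakly open sets
$$\{x\in A\mid(x,g(x))\in N\},\qquad g\in\mathcal S,\quad g(X)\subset Y_n .$$
They cover $B_n$, in the sense of Lemma 1, but not $B_n\cup F_n$. So the hypothesis of that lemma fails for $\delta=\varepsilon_{n+1}$. Hence there are a covered set $B_{n+1}$ and a weakly closed $F_{n+1}\subset F_n$ of diameter less than $\varepsilon_{n+1}$ whose union is not covered. Choose $f_{n+1}\in\mathcal S$, with range in $Y_n$, which is good on $B_{n+1}$. Then (i)–(iii) hold.

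**Step 2.** By (i) and (ii), each $F_n$ is nonempty. Thus $\bigcap F_n=\{z\}$ for some $z\in A$. For $n\ge j$, the set $f_n(X)\subset Y_j$ lies within $2\varepsilon_j$ of the totally bounded set $co(f_j(X)\cup\{z\})$. Consequently
$$Y=\overline{co}\Big(\{z\}\cup\bigcup_nf_n(X)\Big)\subset X$$
is norm compact.

For each $y\in Y$, choose a vector $v_y$ in the unit ball of $Z$ which is $3a_y$-positive on $\{y\}$ for some $a_y>0$. Cover $Y$ by finitely many open balls with centers $y_i$ and radii $a_{y_i}$. Let $V=\{v_{y_i}\}$ and $0<a<\min\{1/2,\min_i a_{y_i}\}$. Then for each $y\in Y^a$, some $v\in V$ is $a$-positive on $\{y\}$.

By (3.2), after decreasing $a$, there is a $p\in\mathcal S$ such that $z-p(z)$ is $2a$-positive on $\{z\}$. For large $n$ we have $co(f_n(X)\cup F_n)\subset Y^a$ and $co\,F_n\subset\{z\}^a$, and
$$\|(x-p(x))-(z-p(z))\|\le a\quad\text{for all }x\in F_n .$$
Thus (3.5) and (3.6) hold for $f_n$ and $F_n$, and Lemma 4 contradicts (ii).

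Hence some $f\in\mathcal S$ is good on $A$. Since $N$ misses the diagonal, $f$ has no fixed point in $A$. ∎

## 4. Variational inequalities without compact values

THEOREM 2. *Let $X$ be a nonempty closed convex subset of a Banach space $E$. Let $T:X\to2^{E^*}$ be weakly quasi-monotone and upper hemicontinuous, with weak\* compact convex values. Suppose that there are a weakly compact set $K\subset X$ and a nonempty weakly compact convex set $L\subset X$ such that*

(4.1) *for each $x\in X\setminus K$, some $y\in co(L\cup\{x\})$ satisfies $\inf_{w\in T(x)}\langle w,x-y\rangle>0$.*

*Then there are $\hat x\in K$ and $\hat w\in T(\hat x)$ such that*
$$\langle\hat w,\hat x-y\rangle\le0\quad\text{for all }y\in X .$$
*In particular, a solution exists whenever $X$ is weakly compact.*

*Proof.* By (4.1), every solution lies in $K$. Suppose that there is none. By the minimax theorem, the relatively open sets
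$$U_p=\{x\in X\mid x-p\in C(x)\},\qquad p\in X,$$
cover $X$. By (4.1), those with $p\in L$ cover $X\setminus K$.

**Step 1.** *There is a nonempty separable weakly compact convex $X_1\subset X$ with $X_1\subset\bigcup_{p\in X_1}U_p$.*

For each $x\in X$ and $n\ge1$, select a point $p$ with $X\cap\{x\}^{1/n}\subset U_p$ if one exists, taking it in $L$ if possible. Let $\{p_j\}$ be a nonempty countable subset of $X$ closed under these selections and under rational convex combinations. Its closure $X_0$ is convex and separable.

Let $x\in X_0$. Then $X\cap\{x\}^{2/n}\subset U_p$ for some $n$ and $p$, with $p\in L$ if $x\notin K$. Consider the selection made, for this $n$, at a point of $\{p_j\}$ within $1/n$ of $x$. It shows that $x\in U_{p_j}$ for some $j$, with $p_j\in L$ if $x\notin K$.

Let $K_0=\overline{co}((K\cup L)\cap X_0)$, which is nonempty. Choose $t_j\in(0,1)$ with $t_jp_j\to0$, and put
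$$X_1=\overline{co}\Big(K_0\cup\bigcup_j\big((1-t_j)K_0+t_jp_j\big)\Big)\subset X_0 .$$
By Krein's theorem $K_0$ is weakly compact. The union above lies in the weakly compact set $[0,1]K_0+\{0,t_1p_1,t_2p_2,\dots\}$, so $X_1$ is weakly compact as well.

If $x\in X_1\setminus K$, then $x\in U_{p_j}$ for some $p_j\in L\cap X_0\subset X_1$. If $x\in X_1\cap K$ and $x\in U_{p_j}$, then $x\in U_p$ for $p=(1-t_j)x+t_jp_j\in X_1$. This proves Step 1.

**Step 2.** We apply Theorem 1 with $\Omega$, $X$ and $A$ all equal to $X_1$. Let $(d_n)_{n\ge1}$ be dense in $X_1$, and let $Z$ be the linear span of the differences $d_i-d_j$. For $x\in X_1$, the open set $C(x)$ meets $X_1-X_1$, so it meets $Z$.

The point $o=\sum2^{-n}d_n$ is internal. (Such points occur as inner points in Hadjisavvas and Schaible [6].) Hence the internal points $(1-t)y+to$, with $y\in X_1$ and $0<t\le1$, are dense in $X_1$.

Let $\mathcal S$ consist of all completely continuous maps $X_1\to X_1$ with internal range. This family is admissible, and its constant members verify (3.1) and (3.2). Theorem 1 gives a member without fixed points, contrary to Schauder's theorem. ∎

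REMARK. 1. The solution set need not be weakly closed, even for a Lipschitz semi-monotone $T$. Let $X$ be the unit ball of $\ell^2$, with orthonormal basis $e_0,e_1,\dots$, and put
$$T(x)=\overline{co}\{(1-x_n)e_0+x_0e_n\mid n\ge1\}.$$
Each map in braces is monotone and nonexpansive, so $T$ is regular and semi-monotone. We have $0\in T(e_n)$ for $n\ge1$, while $T(0)=\{e_0\}$. Thus the solutions $e_n$ converge weakly to a point which is not a solution.

2. Let $X$ be a nonempty bounded closed convex subset of a Hilbert space, and let $\Gamma:X\to cc(X)$ be upper hemicontinuous. If $I-\Gamma$ is weakly quasi-monotone, then $\Gamma$ has a fixed point. Indeed, write $\hat w=\hat x-u$ with $u\in\Gamma(\hat x)$, and take $y=u$. This covers all such $\Gamma$ that are nonexpansive for the Hausdorff metric. The classical theorems of Markin [13], Lami Dozo [11] and Lim [12] assume compact values.

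## 5. Generalized quasi-variational inequalities

In this section $X$ is a nonempty weakly compact convex subset of $E$, and $S:X\to cc(X)$ satisfies the following conditions:

(5.1) $S$ is lower semicontinuous from the weak to the norm topology;

(5.2) the set $\{x\in X\mid x\in S(x)\}$ is weakly closed.

Conditions of this form were used by Cubiotti [3] in finite dimensions. They hold if $S$ is weakly Mosco continuous, as assumed by Kanzow and Steck [7].

THEOREM 3. *Let $S$ satisfy (5.1) and (5.2), and let $\Omega\supset X$ be open and convex. Let $T:\Omega\to2^{E^*}$ be regular and weakly quasi-monotone, with $0\notin T(x)$ for all $x\in\Omega$. Then there are $\hat x\in S(\hat x)$ and $\hat w\in T(\hat x)$ such that*
$$\langle\hat w,\hat x-y\rangle\le0\quad\text{for all }y\in S(\hat x).$$

*Proof.* By separation, each $C(x)$ is nonempty, so we may take $Z=E$. Compact subsets of $\Omega$ are then internal. By Michael's theorem, the completely continuous selections of $S$ form an admissible family $\mathcal S$, and $\{s(x)\mid s\in\mathcal S\}=S(x)$ for every $x$.

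Let $A$ be the set in (5.2), so that (3.1) holds. If there is no solution, the minimax theorem gives (3.2). By Theorem 1, some $f\in\mathcal S$ has no fixed point in $A$. But $f$ has a fixed point, and every fixed point of a selection of $S$ lies in $A$. ∎

For semi-monotone $T$, an additional real variable removes the restrictions involving $\Omega$.

THEOREM 4. *Let $S$ satisfy (5.1) and (5.2), and let $T:X\to2^{E^*}$ be regular and semi-monotone. Let $\phi:X\times X\to\mathbb R$ be convex in its second variable, with $\phi(x,x)=0$ for all $x$. Assume one of the following:*

(a) *$\phi$ is jointly upper semicontinuous for the weak topology in the first variable and the norm topology in the second;*

(b) *$S(x)=X$ for all $x$, and each $\phi(\cdot,y)$ is weakly upper semicontinuous.*

*Then there are $\hat x\in S(\hat x)$ and $\hat w\in T(\hat x)$ such that*
$$\langle\hat w,\hat x-y\rangle\le\phi(\hat x,y)\quad\text{for all }y\in S(\hat x).$$

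*Proof.* Through every point of the graph of $S$ passes a completely continuous selection $s$ for which $\phi(\cdot,s(\cdot))$ is weakly upper semicontinuous. This follows from Michael's theorem in case (a), and we take constant maps in case (b). Fix one such selection $s_0$ and a number $R>0$ with $\phi(x,s_0(x))\le R$ on $X$.

In $E\times\mathbb R$, set
$$\Omega=X\times\mathbb R,\qquad X'=X\times[-R,R],\qquad Z=\{0\}\times\mathbb R,\qquad T'(x,t)=T(x)\times\{1\}.$$
Then $T'$ is regular and semi-monotone, and each of its cones $C(x,t)$ contains $(0,1)$. Every subset of $\Omega$ is internal.

Let $\mathcal S$ consist of the completely continuous maps $(g,h):X'\to X'$ with
$$g(x,t)\in S(x),\qquad h(x,t)\ge\phi(x,g(x,t)).$$
It contains $(s_0,R)$ and is admissible by convexity. The fixed points of its members lie in the weakly closed set
$$A=\{(x,t)\mid x\in S(x),\ 0\le t\le R\}.$$

Let $(x,t)\in X'$, $y\in S(x)$, $|\tau|\le R$ and $\tau>\phi(x,y)$. Then some member of $\mathcal S$ takes the value $(y,\tau)$ at $(x,t)$. Indeed, choose a selection $s$ as above with $s(x)=y$. We have $\phi(\cdot,s(\cdot))<\tau$ on a weak neighborhood of $x$, and we can join $(s,\tau)$ to $(s_0,R)$ by a partition of unity. Taking $y=x$ and $\tau>0$ close to $t$, we obtain (3.1) on $A$.

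Suppose that the conclusion fails, and let $(x,t)\in A$. By the minimax theorem there are $y\in S(x)$ and $\tau\in\mathbb R$ with
$$\phi(x,y)<\tau<-\sigma(x,y-x).$$
By convexity, these inequalities persist when $(y,\tau)$ is replaced by $(x+\varepsilon(y-x),\varepsilon\tau)$ with $0<\varepsilon\le1$. So we may assume $|\tau|\le R$. Since $\sigma(x,y-x)+\tau-t<0$, we have $(x,t)-(y,\tau)\in C(x,t)$. Hence (3.2) holds, and Theorem 1 contradicts Schauder's theorem. ∎

Theorem 4 allows us to add to $T$ an operator of the kind considered in Section 3 of [10], or a monotone one as in Section 4 of [10].

COROLLARY 1. *Let $S$ and $T$ be as in Theorem 4. Let $Q:X\to2^{E^*}$ have norm compact convex values and be upper semicontinuous from the weak to the norm topology. Then there are $\hat x\in S(\hat x)$, $\hat w\in T(\hat x)$ and $\hat z\in Q(\hat x)$ with $\langle\hat w+\hat z,\hat x-y\rangle\le0$ for all $y\in S(\hat x)$.*

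*Proof.* Norm compact subsets of $E^*$ are weakly equicontinuous on bounded sets. Hence $\phi(x,y)=\max_{z\in Q(x)}\langle z,y-x\rangle$ satisfies (a). Apply Theorem 4, and then the minimax theorem on $Q(\hat x)\times S(\hat x)$. ∎

COROLLARY 2. *Let $T:X\to2^{E^*}$ be regular and semi-monotone. Let $M:X\to2^{E^*}$ be monotone and lower semicontinuous along line segments for the weak\* topology. Then there are $\hat x\in X$ and $\hat w\in T(\hat x)$ such that*
$$\langle\hat w+u,\hat x-y\rangle\le0\quad\text{for all }u\in M(\hat x)\text{ and }y\in X .$$

*Proof.* Let $\phi(x,y)$ be the infimum of $\sum\lambda_i\langle u_i,y_i-x\rangle$ over all finite convex combinations $y=\sum\lambda_iy_i$ with $y_i\in X$, and all $u_i\in M(y_i)$. This function is convex in $y$ and weakly upper semicontinuous in $x$. By monotonicity, $\phi(x,y)\ge\langle u,y-x\rangle$ for $u\in M(x)$. Thus $\phi$ is finite and $\phi(x,x)=0$.

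Theorem 4(b) gives $\hat x$ and $\hat w$ with $\langle\hat w+u,\hat x-y\rangle\le0$ for all $y\in X$ and $u\in M(y)$. Applying this to $y_t=\hat x+t(y-\hat x)$, we get $\langle\hat w+u,\hat x-y\rangle\le0$ for all $u\in M(y_t)$ and $0<t\le1$. Lower semicontinuity extends this inequality to $u\in M(\hat x)$. ∎

REMARK. Corollary 2 gives the conclusion of [10, Theorem 4] on weakly compact convex subsets of Banach spaces, for regular $T$ whose values need not be norm compact. We do not know whether the hypothesis $0\notin T(x)$ can be omitted from Theorem 3.
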